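\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\F}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}^{c}}
\newcommand{\Ht}{\mathcal{H}^{2c}}
\newcommand{\Hnr}{\mathcal{H}^{nr}}

\begin{document}

\title{Short Proofs for the Derivation Reduction of Second-Order Horn Fragments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Tourret and Cropper showed that, under SLD-resolution modulo variable unification, connected function-free second-order Horn clauses of bounded arity reduce to clauses with at most two body literals, whereas 2-connected clauses of arity at most two reduce to no finite set. We give short, self-contained proofs of both statements. The second proof extends to every arity bound $a\geq2$, which settles a problem they left open for SLD-resolution. We also shorten the proof of their dyadic reduction for standard resolution.
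\end{abstract}

\section{Introduction}

A few clauses can generate an infinite theory. For instance, consider:
\begin{center}
\begin{tabular}{l}
$C_1=P_0(x,y)\leftarrow P_1(x,z),P_2(z,y)$\\
$C_2=P_0(x,y)\leftarrow P_1(x,z),P_2(z,w),P_3(w,y)$
\end{tabular}
\end{center}
Here the $P_i$ are predicate variables. Resolving $C_1$ with a copy of itself gives $C_2$, and further steps give every longer chain. The \emph{derivation reduction} problem asks for a finite, irredundant subset that generates a given theory in this way.

The main result of Tourret and Cropper \cite{tc} is a contrast between two fragments, both taken modulo variable unification. The \emph{connected} clauses of any bounded arity can be derived from those with at most two body literals. If singleton variables are also forbidden, which gives the \emph{2-connected} clauses, then at arity two no bound on the body size suffices. This paper gives simpler proofs of both halves.

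\subsection{Motivation}

Some Inductive Logic Programming systems take a finite set of second-order clauses as templates for the programs they learn \cite{mil,cm}. The two results say when such a set can generate a whole fragment. Their original proofs need a sequence of exchanges in a spanning tree and a long case analysis, and the latter is specific to arity two. We replace them by two observations.
\begin{enumerate}
\item List the literals of a connected clause so that each meets an earlier one. Then the last two can be folded into one.
\item Draw the variables of a dyadic clause as vertices and its literals as edges. If the graph is cubic, then the pivot of a reduction to 2-connected premises separates it. A dyadic pivot cannot separate a 3-connected graph.
\end{enumerate}

\subsection{Contributions}

All results concern function-free second-order Horn clauses and, as in \cite{tc}, are modulo variable unification. The negative ones also hold without it.
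\begin{itemize}
\item We prove in one paragraph that connected clauses reduce to body size two under SLD-resolution, for any arity bound (Sect.~\ref{sec:conn}).
\item We prove, without enumerating partitions, that 2-connected clauses of arity at most two have no finite reduction under SLD-resolution (Sect.~\ref{sec:two}).
\item We extend that negative result to every arity bound $a\geq3$ (Sect.~\ref{sec:higher}).
\item We give a short proof that 2-connected clauses of arity at most two do reduce to body size two under standard resolution (Sect.~\ref{sec:res}).
\end{itemize}
No result of \cite{tc} and no theorem of graph theory is assumed.

\section{Related Work}

\subsubsection{Derivation Reduction.}
Cropper and Muggleton \cite{cm} reduced sets of templates by entailment. Cropper and Tourret \cite{ct18} introduced derivation reduction and treated the dyadic 2-connected fragment. Their later article \cite{ct20} allows no extra unification, and reaches the opposite conclusion for connected clauses. We follow the setting of \cite{tc}, whose technical report supplies the statement numbers below. We know of no simpler complete proofs in this setting than those given there.

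\subsubsection{The Earlier Proofs.}
For connected clauses, \cite[Prop.~14, Th.~15]{tc} modifies a spanning tree until two adjacent literals have few outgoing edges. By contrast, we do not need the two literals to be adjacent, and our pivot has at most two arguments whatever the arity bound.

For 2-connected clauses, \cite[Props.~18--22]{tc} checks a base clause in four cases, and then checks an extension rule using tables of sixteen and ten cases. We keep the key idea of that proof: if every variable occurs three times, then the pivot must contain every variable shared by the two premises. What changes is the count of shared variables, which we obtain for all partitions at once. The induction in Prop.~\ref{prop:deriv} is similar to one that we recall from \cite{ct20}. The use of overlapping premises and a monadic pivot in Sect.~\ref{sec:res} comes from \cite[Th.~24]{tc}.

\subsubsection{Graph Connectivity.}
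Our graph-theoretic ingredients are classical. The ordering in Sect.~\ref{sec:conn} is the usual enumeration of a connected graph \cite{diestel}. Measuring connectivity by partitions of the edges is due to Tutte \cite{tutte}. The graphs in Sect.~\ref{sec:two} are the M\"obius ladders \cite{gh}, whose 3-connectivity goes back to Harary \cite{harary}. We reprove the few facts that we use.

\section{Problem Statement}

\subsection{Preliminaries}

An \emph{atom} $P(x_1,\ldots,x_r)$ applies a predicate variable of arity $r\geq1$ to term variables.\footnote{A nullary atom could occur in a connected clause only as its sole literal, so excluding such atoms loses nothing.} Unqualified, \emph{variable} means term variable. A \emph{clause} is a disjunction of literals with at most one positive literal, its \emph{head}. The number of negative literals is its \emph{body size}. SLD-resolution does not factor, so clauses are multisets and literals are counted by occurrence.

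An \emph{instance} of a clause is obtained by substituting term variables for term variables and predicate variables for predicate variables of the same arity. It has the same number of literals as the clause.

\subsection{Derivation Reduction}

We write $C_1,C_2\vdash C$ if $C$ is an instance of a binary resolvent of $C_1$ and $C_2$. This is the inference modulo variable unification used in \cite[Th.~15]{tc}. Premises are renamed apart and every unifier is an instance of a most general one. Hence $C_1,C_2\vdash C$ holds exactly when, for some atom $Q$ (the \emph{pivot}) and some $A$ and $B$,
\begin{equation}\label{eq:inf}
C=A\vee B,\qquad A\vee\neg Q\text{ is an instance of }C_1,\qquad Q\vee B\text{ is an instance of }C_2.
\end{equation}
The part $B$ has no positive literal. So if $C$ has a head, then both premises have one.

A \emph{derivation} from a set of clauses $T$ is a finite tree of inferences whose leaves are instances of clauses of $T$. Its conclusion can be replaced by any instance without adding inferences. It is an \emph{SLD-derivation} if the second premise of each inference is a leaf.

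\begin{definition}[Reduction Core]
A \emph{reduction core} of $T$ is a finite set $T'\subseteq T$ such that every clause of $T$ has an SLD-derivation from $T'$, and no clause of $T'$ has one from the rest of $T'$.
\end{definition}

Our negative results exclude all derivations in the above sense. In particular they exclude those that apply only most general unifiers.

\section{Fragments of Interest}

\begin{definition}[Connected and 2-Connected Fragments]
A clause is \emph{connected} if, however its literals are divided into two non-empty parts, some variable occurs in both. It is \emph{singleton-free} if each of its variables occurs in at least two literals. It is \emph{2-connected} if it has both properties. The connected and the 2-connected clauses form the fragments $\Hc$ and $\Ht$.
\end{definition}

For a fragment $\F$, let $\F_{a,b}$ consist of its clauses with arities at most $a$ and body size at most $b$. Either bound may be $\infty$.

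\begin{definition}[Reducibility]
A clause $C\in\F$ is \emph{reducible} in $\F$ if $C_1,C_2\vdash C$ for some $C_1,C_2\in\F$ of smaller body size than $C$. The fragment $\F$ is \emph{reducible to} $\F_{\infty,b}$ if all its clauses of body size greater than $b$ are reducible in $\F$.
\end{definition}

In \cite{tc} only the most general clauses of each fragment are retained. This does not affect our results. A premise in \eqref{eq:inf} can always be replaced by a more general one. Moreover, our irreducible clauses are already most general: their predicate variables are distinct and each term variable occurs exactly three times, so splitting one would create a singleton.

\section{The Fragment $\Hc$ is Reducible to $\Hc_{\infty,2}$}
\label{sec:conn}

\begin{theorem}[Reducibility of Connected Clauses]\label{th:conn}
For every $a\geq1$, including $a=\infty$, the fragment $\Hc_{a,\infty}$ is reducible to $\Hc_{a,2}$.
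\end{theorem}
\begin{proof}
Let $C\in\Hc_{a,\infty}$ have body size at least three. List its literals as $L_1,\ldots,L_m$, starting with the head if there is one, so that each later literal shares a variable with an earlier one. Connectedness says precisely that an incomplete list can always be continued. Let $x$ be a variable that $L_{m-1}$ shares with an earlier literal, and let $y$ be any variable of $L_m$. With a new predicate variable $P$, put $Q=P(x,y)$, or $Q=P(x)$ if $x=y$. This atom has arity at most $a$, because a connected monadic clause has only one variable. Let
\[
C_1=L_1\vee\cdots\vee L_{m-2}\vee\neg Q,\qquad C_2=Q\vee L_{m-1}\vee L_m .
\]
In both clauses, each literal after the first shares a variable with an earlier one, so both are connected. The clause $C_1$ has one body literal fewer than $C$, the clause $C_2$ has two body literals, and $C_1,C_2\vdash C$ by \eqref{eq:inf}.\qed
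\end{proof}

Repeating the step on $C_1$ gives an SLD-derivation of $C$ from $\Hc_{a,2}$. For finite $a$ this set is finite up to renaming. We obtain a reduction core by discarding derivable clauses one at a time, since each use of a discarded clause can be replaced by the steps that derive it.

\begin{example}\label{ex:base}
The base clause of \cite{tc} is
\[
P_0(x_1,x_2)\leftarrow P_1(x_1,x_3),P_2(x_1,x_4),P_3(x_2,x_3),P_4(x_2,x_4),P_5(x_3,x_4).
\]
Taking $x=x_2$ and $y=x_3$ gives the premises
\begin{align*}
P_0(x_1,x_2)&\leftarrow P_1(x_1,x_3),P_2(x_1,x_4),P_3(x_2,x_3),P(x_2,x_3),\\
P(x_2,x_3)&\leftarrow P_4(x_2,x_4),P_5(x_3,x_4).
\end{align*}
Both are connected, but $x_4$ is a singleton in the first. The next section shows that a singleton is unavoidable.
\end{example}

\section{Non-reducibility of $\Ht_{2,\infty}$}
\label{sec:two}

We first state a condition that prevents reduction, and then exhibit arbitrarily large clauses that satisfy it.

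\subsection{Tight Clauses}

\begin{definition}[Cuts and Tight Clauses]
A \emph{cut} of a clause is a partition of its literals into two parts, each with at least two literals. It \emph{shares} the variables that occur in both parts. A clause with a head and with arities at most $a$ is \emph{$a$-tight} if each of its variables occurs in exactly three literals and every cut shares more than $a$ variables.
\end{definition}

An $a$-tight clause belongs to $\Ht_{a,\infty}$. Indeed, it is singleton-free, so two non-empty parts with no common variable would each have at least two literals and would form a cut.

\begin{proposition}[Irreducibility of Tight Clauses]\label{prop:tight}
In any inference \eqref{eq:inf} of an $a$-tight clause $C$ from singleton-free premises with arities at most $a$, one of $A$ and $B$ is a single literal. Hence $C$ is irreducible in $\Ht_{a,\infty}$.
\end{proposition}
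\begin{proof}
The clauses $A\vee\neg Q$ and $Q\vee B$ are instances of singleton-free clauses, so they are singleton-free. In particular $A$ and $B$ are non-empty. A variable common to $A$ and $B$ occurs in three literals of $C$, hence in only one literal of one of the parts. It must therefore occur in $Q$. So there are at most $a$ common variables, and $(A,B)$ is not a cut. Thus one part is a single literal, and the premise containing the other part has the same body size as $C$.\qed
\end{proof}

Irreducibility concerns one inference, but longer derivations do no better.

\begin{proposition}[Derivations of Tight Clauses]\label{prop:deriv}
An $a$-tight clause of body size greater than $b$ has no derivation from $\Ht_{a,b}$.
\end{proposition}
\begin{proof}
Inferences preserve the arity bound. They also preserve singleton-freeness: in \eqref{eq:inf}, a variable of $Q$ occurs in both $A$ and $B$, and any other variable keeps all its occurrences.

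Now take a shortest derivation from $\Ht_{a,b}$ of any $a$-tight clause $C$ of body size greater than $b$. It is not a leaf. By Prop.~\ref{prop:tight}, one part in its last inference is a single literal $L$. Together with the pivot, $L$ forms a singleton-free clause, so $L$ and $Q$ have the same variables. The instance of the other premise is therefore $C$ with $L$ replaced by a literal on the same variables. It is $a$-tight, has the same body size as $C$, and has a shorter derivation, a contradiction.\qed
\end{proof}

\subsection{Graph Encoding}

Suppose that every literal of $C$ is dyadic with two distinct variables, and that no two literals have the same pair of variables. Then $C$ defines a simple graph $G_C$ whose \emph{vertices are the variables} and whose \emph{edges are the literals}. The encoding in \cite{tc} assigns these roles the other way round. A graph is \emph{cubic} if all its degrees are three. It is \emph{3-connected} if it has at least four vertices and remains connected when at most two are deleted.

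\begin{proposition}[Cubic 3-Connected Graphs]\label{prop:graph}
If $C$ has a head and $G_C$ is cubic and 3-connected, then $C$ is 2-tight.
\end{proposition}
\begin{proof}
Suppose that the set $X$ of variables shared by a cut $(A,B)$ has at most two elements. Two edges cover at least three vertices, so each part covers a vertex outside $X$. These two vertices are joined by a path in $G_C-X$. The path starts with an edge of $A$ and ends with an edge of $B$. It therefore passes through a shared vertex, a contradiction.\qed
\end{proof}

\begin{definition}[Ladder Clauses]
For $n\geq2$, the clause $M_n$ has the $3n$ atoms
\[
P_i(x_i,x_{i+1})\quad(0\leq i<2n),\qquad R_i(x_i,x_{i+n})\quad(0\leq i<n),
\]
with indices modulo $2n$. Its head is $P_0(x_0,x_1)$.
\end{definition}

The graph of $M_n$ is a cycle of length $2n$ in which opposite vertices are joined. It is simple and cubic. For $n=2$ it is $K_4$, which is also the graph of the clause in Example~\ref{ex:base}.

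\begin{theorem}[Non-reducibility of $\Ht_{2,\infty}$]\label{th:two}
Every $M_n$ is 2-tight. Consequently $\Ht_{2,\infty}$ is not reducible to $\Ht_{2,b}$ for any finite $b$, and it has no reduction core.
\end{theorem}
\begin{proof}
Deleting at most one vertex leaves the cycle connected. If two are deleted, we may assume by rotation that they are $x_0$ and $x_j$ with $1\leq j\leq n$. What remains of the cycle is the two paths $x_1,\ldots,x_{j-1}$ and $x_{j+1},\ldots,x_{2n-1}$. Either the first is empty or the edge $x_1x_{n+1}$ joins them. So the graph is 3-connected, and $M_n$ is 2-tight by Prop.~\ref{prop:graph}.

Given $b$, choose $n$ with $3n-1>b$. By Props.~\ref{prop:tight} and~\ref{prop:deriv}, $M_n$ is irreducible and has no derivation from $\Ht_{2,b}$. Every finite subset of $\Ht_{2,\infty}$ lies in some $\Ht_{2,b}$, so none is a reduction core.\qed
\end{proof}

\begin{remark}
The theorem no longer needs the family $\Hnr$ of \cite[Prop.~22]{tc}, but the irreducibility of that family also follows. In our encoding, $\Hnr$ starts from $K_4$. Its extension rule replaces a vertex $v$ of a cubic graph $G$ by a triangle, each corner inheriting one edge of $v$. The result is cubic, and it is 3-connected if $G$ is. To see this, delete a set $X$ of at most two vertices. If $X$ misses the triangle, what remains is the connected graph $G-X$ with $v$ expanded. Otherwise, what remains outside the triangle is $G$ without $v$ and at most one other vertex, which is connected. One of the three disjoint edges leaving the triangle survives, and it attaches the rest of the triangle. Propositions~\ref{prop:graph} and~\ref{prop:tight} now apply.
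\end{remark}

\section{Non-reducibility of $\Ht_{a,\infty}$ for $a\geq3$}
\label{sec:higher}

Tourret and Cropper \cite[Sect.~7]{tc} proved that $\Ht_{3,\infty}$ is not reducible to $\Ht_{3,2}$ and conjectured the same for $\Ht_{3,4}$. They left the reducibility of $\Ht_{a,\infty}$ open for all $a\geq3$. Tight clauses answer these questions for SLD-resolution.

\begin{theorem}[Non-reducibility at Higher Arities]\label{th:higher}
For every finite $a\geq3$, the fragment $\Ht_{a,\infty}$ is not reducible to $\Ht_{a,b}$ for any finite $b$, and it has no reduction core.
\end{theorem}
\begin{proof}
As in Th.~\ref{th:two}, it suffices to find arbitrarily large $a$-tight clauses.

For $a\geq4$, let $k=\lfloor a/2\rfloor\geq2$ and replace each variable of $M_n$ by its own tuple of $k$ new variables. The arity becomes $2k\leq a$, each variable still occurs in three literals, and every cut shares at least $3k\geq2k+2>a$ variables.

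For $a=3$, take $n\geq4$ and the clause with atoms $P_i(x_i,x_{i+1},x_{i+2})$, with indices modulo $n$, whose head is atom $0$. Each variable occurs in three literals. Given a cut, call $i$ a \emph{change} if atoms $i-1$ and $i$ lie in different parts. Then $x_i$ and $x_{i+1}$ are both shared. The number of changes is even and positive. Four or more changes give at least four shared variables. If there are just two changes $i$ and $j$, they are not consecutive, since both parts have at least two literals. So $x_i,x_{i+1},x_j,x_{j+1}$ are four distinct shared variables.\qed
\end{proof}

The remaining bound $a=1$ behaves differently. A connected monadic clause with at least two literals is singleton-free, so the proof of Th.~\ref{th:conn} reduces $\Ht_{1,\infty}$ to $\Ht_{1,2}$.

\section{Extension to Standard Resolution}
\label{sec:res}

Standard resolution also allows factoring, so identical literals of $A\vee B$ in \eqref{eq:inf} may be merged. The two premises can then overlap.

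\begin{theorem}[Reducibility with Factoring]\label{th:res}
Under standard resolution, $\Ht_{2,\infty}$ is reducible to $\Ht_{2,2}$.
\end{theorem}
\begin{proof}
Let $C\in\Ht_{2,\infty}$ have $m$ literals and body size at least three. Note that a premise with fewer than $m$ literals has a smaller body than $C$.

Suppose first that some cut $(A,B)$ shares at most two variables. Name the parts so that $B$ contains no head, and let $Q$ be a new atom on the shared variables. Then $A\vee\neg Q$ and $Q\vee B$ are singleton-free and have fewer than $m$ literals. They are connected, because each connected component of $A$ or $B$ contains a shared variable. So they reduce $C$. If $m=3$, then $C$ has no head, and the same construction with $|A|=1$ gives two premises of body size two.

We may thus assume that $m\geq4$ and that every cut shares at least three variables. Two literals with a common variable form one part of a cut and contain at most three variables. So they contain exactly three, each of which also occurs in some other literal. As $C$ is singleton-free, it follows that $G_C$ is defined and has minimum degree at least three. For each vertex $v$, the graph $G_C-v$ has minimum degree at least two. It is also connected, since otherwise the edges of $G_C$ meeting one of its components would be one part of a cut sharing only $v$. Hence the literals of $C$ that avoid $v$ form a 2-connected clause $C-v$, which contains every other variable.

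Let $L$ be the head of $C$, or any literal if there is no head, and let $u,v$ be its variables. With a new predicate variable $P$, put
\[
C_1=L\vee(C-v)\vee\neg P(v),\qquad C_2=P(v)\vee(C-u).
\]
These are 2-connected Horn clauses with at most $m-1$ and $m-2$ literals. Every literal of $C$ other than $L$ avoids $u$ or $v$. So resolving on $P(v)$ and merging duplicates gives $C$.\qed
\end{proof}

\section{Conclusion}

Table~\ref{tab:sum} collects the results. The reduction of connected clauses needs only an ordering of their literals, and the obstruction for 2-connected dyadic clauses needs only a cycle with its opposite vertices joined. For SLD-resolution, the 2-connected fragment has no reduction core at any finite arity bound $a\geq2$. Our lower bounds use the absence of factoring, so they do not decide the case of standard resolution with $a\geq3$.

\begin{table}[ht]
\centering
\caption{Reductions modulo variable unification, for finite $a$. The entry ``none'' means that no bound on the body size suffices.}
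\label{tab:sum}
\begin{tabular}{|l|l|l|}
\hline
Fragment & SLD-resolution & Standard resolution\\
\hline
$\Hc_{a,\infty}$, $a\geq1$ & $\Hc_{a,2}$ (Th.~\ref{th:conn}) & $\Hc_{a,2}$ (Th.~\ref{th:conn})\\
$\Ht_{2,\infty}$ & none (Th.~\ref{th:two}) & $\Ht_{2,2}$ (Th.~\ref{th:res})\\
$\Ht_{a,\infty}$, $a\geq3$ & none (Th.~\ref{th:higher}) & not decided here\\
\hline
\end{tabular}
\end{table}

\end{document}
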